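# Rank-Constrained Optimization: Reaching Stationary Points with a Bounded Number of Rank Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rank-adaptive Riemannian algorithm, for matrix constraints combined with a rank bound, that accumulates only at Bouligand stationary points. For semialgebraic, analytic and other definable data, it changes the rank finitely many times and then runs the chosen Riemannian solver, uninterrupted, at the exact rank of these points. No convexity or nondegeneracy is assumed. For polynomial data, the number of rank changes has an explicit bound that is independent of the coefficients, the solver and the accuracy. Weighted low-rank approximation serves as an example.

## 1 Introduction

The problem studied here is

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M_{\le k}=\{X\in\mathcal M\mid \operatorname{rank}X\le k\},\tag{1}$$

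with $\mathcal M\subseteq\mathbb R^{m\times n}$ and $1\le k\le\min(m,n)$. Stationarity is measured by the norm of the projection of the negative gradient onto the Bouligand tangent cone,

$$s(X)=\max\{-\langle\nabla f(X),\eta\rangle\mid \eta\in \mathrm T_X\mathcal M_{\le k},\ \|\eta\|\le1\}.$$

A point with $s(X)=0$ is called *B-stationary*.

Zhou, Huang, Gallivan, Van Dooren and Absil [1, 2] alternate Riemannian optimization [3] at fixed rank with rank updates. Their global result [1, Th. 1] bounds the limit inferior of the projected gradient norm by $(1+\epsilon_1^{-2})^{1/2}\epsilon_2$, where $\epsilon_1,\epsilon_2$ are thresholds of the method. Their local result [1, Th. 2] makes the rank eventually constant, but only near a nondegenerate minimizer and for $\epsilon_2>0$, that is, at limited accuracy.

It was later found that $s$ can tend to zero along a sequence whose limit is not B-stationary [5]. This happens to the method P²GD of [4]. Accumulation at B-stationary points is now known for P²GDR [6, 7], for RFDR [8], for projected gradient descent (PGD) [9] and for hybrids with PGD [6, 10]. Equality constraints are treated by a second-order method on a lift in [11] and by an exact penalty in [12], and fast local rates at rank-deficient limits are obtained in [13]. These results do not identify the rank of the limit. Section 4 gives a strongly convex quadratic on which PGD, P²GD, P²GDR and RFDR never find it. Rank identification is known for convex problems under nondegeneracy or growth conditions [14, 15]. The analogous question for degenerate active constraints is studied in [16].

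We modify the rank updates of [1] and obtain the following. First, for $C^1$ costs, all accumulation points of the outer iterates are B-stationary. On a class of sets containing every example in [1], the limit inferior becomes a limit, equal to zero. Second, and this is the main result, for definable data the rank changes finitely often and the final rank is exactly that of the accumulation points, however degenerate they are. Third, the number of rank changes is bounded uniformly over families of problems, and explicitly for polynomials. Finally, the exponent in our acceptance test cannot be increased. To our knowledge, the second and third properties have not been established for any method for (1).

Section 2 describes the algorithm, Section 3 states and proves the results, and Section 4 applies them to weighted low-rank approximation.

## 2 A Rank-Adaptive Descent Algorithm

Let $\mathcal M_r=\{X\in\mathcal M\mid\operatorname{rank}X=r\}$. As in [1], we assume for $r\le k$ that (i) $\mathcal M_{\le r}$ is closed, (ii) $\mathcal M_r$ is an embedded submanifold, possibly empty, and (iii) $f$ is $C^1$ on a neighborhood of $\mathcal M_{\le k}$. Matrix norms are Frobenius norms unless stated otherwise. For $X\in\mathcal M_r$ we write $g(X)=\|\operatorname{grad}f_r(X)\|$, where $f_r=f|_{\mathcal M_r}$.

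The algorithm has three ingredients.

**Definition 1 (Solver)** *From any $Z_0\in\mathcal M_r$, a solver generates a sequence $\{Z_i\}\subset\mathcal M_r$, called a run, with $f(Z_i)\le f(Z_0)$. If the run stays in a compact subset of $\mathcal M_r$, then $\liminf g(Z_i)=0$.*

A solver may have memory, and one that stops is understood to repeat its last iterate. Nothing is required of its convergence near matrices of lower rank.

**Definition 2 (Reduction and escape maps)** *Let $Z_i\to X_*$ denote an arbitrary convergent sequence in $\mathcal M_{\le k}$.*

*(a) A partially defined map $Q:\mathcal M_{\le k}\to\mathcal M_{\le k}$ is a reduction map if it strictly lowers the rank and has the following property: if $\operatorname{rank}Z_i>\operatorname{rank}X_*$ for all $i$, then $Q(Z_i)$ is defined for large $i$ and tends to $X_*$.*

*(b) Maps $E_j:\mathcal M_{\le k}\to\mathcal M_{\le k}$, $j\ge0$, are escape maps if $\liminf f(E_{j_i}(Z_i))<f(X_*)$ whenever $j_i\to\infty$, $g(Z_i)\to0$ and $s(X_*)>0$.*

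Part (b) is a weak form of the sufficient-descent property used in [6].

In [1], a rank increase is triggered by the angle and the distance between two gradients. Alg. 1 instead accepts an escape step only if the *decrease of the cost* is at least a fixed multiple of the current *gradient tolerance*. The ceiling $c$, which keeps later reductions from undoing this decrease, is taken from the reduction rule of [1].

**Algorithm 1**

*Input:* $X\in\mathcal M_{\le k}$, $c=c_0>f(X)$, and $\kappa,\tau_0,\delta>0$. Set $j\leftarrow0$ and start the solver at $X$.

1. Let $r=\operatorname{rank}X$. If $r\ge1$ and the singular value $\sigma_r(X)$ is at most $\delta$:
   - Set $\delta\leftarrow\delta/2$.
   - (*Reduction*) If $Q(X)$ is defined and $f(Q(X))<c$, set $X\leftarrow Q(X)$, restart the solver at $X$ and go to Step 1.
2. If $g(X)\le\tau_j$, set $X_j\leftarrow X$ and $Y_j\leftarrow E_j(X)$, and then:
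   - (*Jump*) If $f(X_j)-f(Y_j)\ge2\kappa\tau_j$, set $c\leftarrow\frac12(f(X_j)+f(Y_j))$, $X\leftarrow Y_j$, $\tau_{j+1}\leftarrow\tau_j$ and $j\leftarrow j+1$, restart the solver at $X$ and go to Step 1.
   - Otherwise, set $\tau_{j+1}\leftarrow\tau_j/2$ and $j\leftarrow j+1$.
3. Replace $X$ by the next iterate of the current run and go to Step 1.

The successive values of $X$ are the *iterates*, and the $X_j$ are the *outer iterates*. The rank can change only at a restart.

We give two constructions of $Q$ and $E_j$. In both, $E_j(X)$ is a point of least cost among $X$ and those trial points $Y(t)$, $t\in\{1,\frac12,\dots,2^{-j}\}$, that are defined.

**Projection maps.** For arbitrary $\mathcal M$ and $X\in\mathcal M_r$, let $Q(X)$ be a nearest point to $X$ in $\mathcal M_{\le r-1}$, if that set is nonempty. Let $Y(t)$ be a nearest point to $X-t\nabla f(X)$ in $\mathcal M_{\le k}$.

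Such projections can be hard to compute, and the second construction avoids them. Let $\mathcal K$ be $\mathbb R^{m\times n}$, the symmetric matrices, or the positive semidefinite matrices. Gradients are taken in the span $\mathcal E$ of $\mathcal K$. For $\Omega=(\Omega_1,\Omega_2)$, with $\Omega_1=\Omega_2$ in the last two cases, put

$$\Phi(\Omega,Y)=(I+\Omega_1)Y(I+\Omega_2)^T,\qquad L_Y\Omega=\Omega_1Y+Y\Omega_2^T.$$

The map $\Phi(\Omega,\cdot)$ preserves $\mathcal K$ and does not increase the rank. For $X$ in the rank-$r$ part $\mathcal K_r$ of $\mathcal K$, the range of $L_X$ is $\mathrm T_X\mathcal K_r$. The orthogonal projector onto it is $P_XZ=Z-(I-XX^+)Z(I-X^+X)$, where $^+$ denotes the pseudoinverse.

**Definition 3 (Regular set)** *$\mathcal M$ is regular if $\mathcal M=\{X\in\mathcal K\mid h(X)=0\}$, where $h:\mathcal E\to\mathbb R^\ell$ is smooth, $\ell\ge0$, and $C_X:=\mathrm Dh(X)L_X$ is onto for every $X\in\mathcal M_{\le k}$.*

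For $\mathcal K=\mathbb R^{m\times n}$ this is the transversality condition of [12]. Regularity implies (i) and (ii), with $\mathrm T_X\mathcal M_r=\mathrm T_X\mathcal K_r\cap\ker\mathrm Dh(X)$. The examples of [1] are all regular:

- for the whole space and the symmetric matrices, $\ell=0$;
- for the sphere $\|X\|^2=1$ and the spectrahedron $\{X\succeq0,\ \operatorname{tr}X=1\}$, take $\Omega_1=\Omega_2$ scalar;
- for the elliptope, take $\Omega_1=\Omega_2$ diagonal.

By Sard's theorem, almost every level set of any smooth $h$ is regular too.

**Rank-one maps.** Let $\mathcal M$ be regular. For $Y\in\mathcal K$, put $h_Y(\Omega)=h(\Phi(\Omega,Y))$ and iterate

$$\Omega^{(0)}=0,\qquad\Omega^{(i+1)}=\Omega^{(i)}-C_Y^+h_Y(\Omega^{(i)}).$$

If every step at least halves $\|h_Y\|$, the iteration converges to a zero $\Omega(Y)$ of $h_Y$, and we set $\rho(Y)=\Phi(\Omega(Y),Y)\in\mathcal M$. Otherwise $\rho(Y)$ is undefined. A one-step multiplicative correction of this kind appears in [12].

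Let $\mu(X)$ be the unique minimizer of $\mu\mapsto\|P_X(\nabla f(X)-\mathrm Dh(X)^*\mu)\|$, and put $G(X)=\nabla f(X)-\mathrm Dh(X)^*\mu(X)$. Then $P_XG(X)=\operatorname{grad}f_r(X)$. Let $H(X)$ be a nearest point to $-G(X)$ among the elements of $\mathcal K$ of rank at most one. It is obtained from one singular triplet or eigenpair. With $[X]_l\in\mathcal K$ a best approximation of $X$ of rank at most $l$, define

$$Q(X)=\rho([X]_{r-1}),\qquad Y(t)=\rho([X]_{k-1}+tH(X)).$$

Truncating before taking the step is the idea of [6, 8].

## 3 Main Theoretical Results

We assume that all iterates satisfy $\|X\|\le R$ for some $R>0$. By Lemma 1 below, this holds if the sublevel set $\{X\in\mathcal M_{\le k}\mid f(X)\le c_0\}$ lies in that ball. The theorems hold for every solver and all maps satisfying Definitions 1 and 2. The total number of jumps is denoted by $J$.

**Proposition 1** *The projection maps satisfy Definition 2. If $\mathcal M$ is regular, so do the rank-one maps.*

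**Theorem 1 (Global Result)** *Alg. 1 generates infinitely many outer iterates, and each of their accumulation points is B-stationary. If $\mathcal M$ is regular, then also $\lim_{j\to\infty}s(X_j)=0$.*

In the next theorem, *definable* refers to a fixed o-minimal structure on the real field [17]. The hypothesis holds when $f$ and $\mathcal M$ are semialgebraic. It also holds for regular $\mathcal M$ when $f$ and $h$ are real analytic on $\mathcal E$.

**Theorem 2 (Global Rank Identification)** *Let $\mathcal B=\{X\mid\|X\|<2R\}$, and suppose that the restriction of $f$ to $\mathcal M_{\le k}\cap\mathcal B$ is definable.*

*(a) There is a constant $N$ with $J\le N(1+R/\kappa)$. One constant serves for all problems of a given size whose restrictions belong to a common definable family. It does not depend on the solver, the maps or the input of Alg. 1.*

*(b) If $\mathcal M$ is regular and $f,h$ are polynomials of degree at most $d$, $d\ge1$, then*

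$$J\le2+2(4d)^\nu\Big(1+24\,\nu\sqrt k\,\frac R\kappa\Big),\qquad \nu=(m+n)k+\ell+1.$$

*(c) There are at most $J+k(J+1)$ restarts. After the last one, the iterates form a single run $\{Z_i\}$ in a compact subset of one manifold $\mathcal M_r$. Every accumulation point of $\{X_j\}$ is B-stationary for (1) and has rank exactly $r$.*

*(d) Suppose that this run satisfies, for some $a>0$ and all $i$,*

$$f(Z_i)-f(Z_{i+1})\ge a\,g(Z_i)\|Z_{i+1}-Z_i\|,\qquad f(Z_{i+1})=f(Z_i)\Rightarrow Z_{i+1}=Z_i.\tag{2}$$

*Then the whole sequence of iterates has finite length and converges to a B-stationary point of rank $r$.*

Conditions (2) are those of [18]. Riemannian gradient descent with Armijo backtracking from bounded initial steps satisfies them on compact subsets of $\mathcal M_r$. By (c), it need no longer be assumed that the iterates keep away from lower ranks. The convergence theory of the solver on $\mathcal M_r$, including its superlinear rates [3], therefore applies to the final run even when $r<k$.

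Near a nondegenerate minimizer, definability is not needed.

**Theorem 3 (Local Result)** *Let $\mathcal M$ be regular, let $f$ be $C^2$, and let $X_*\in\mathcal M_{\le k}$ be a nondegenerate local minimizer of $f$ on $\{X\in\mathcal E\mid h(X)=0\}$. Then $X_*$ has a neighborhood $\mathcal U$ such that, if $X_j\in\mathcal U$ for all large $j$, then $J<\infty$, $\|X_j-X_*\|=O(\tau_j)$, and the iterates eventually have the rank of $X_*$.*

**Proposition 2 (Sharpness)** *Let $\omega>1$ and replace the jump threshold $2\kappa\tau_j$ by $2\kappa\tau_j^\omega$. Then there are a polynomial problem on a regular set, a solver and maps for which the iterates are bounded but their rank never settles at the rank of a B-stationary point.*

### 3.1 Proof of Proposition 1

*Projection maps.* In the situation of Definition 2(a), $\|Q(Z_i)-Z_i\|\le\|X_*-Z_i\|\to0$.

For Definition 2(b) we adapt the analysis of PGD in [9]. Let $a=s(X_*)/2>0$. There are points $Z\ne X_*$ of $\mathcal M_{\le k}$, arbitrarily close to $X_*$, with $\langle\nabla f(X_*),Z-X_*\rangle\le-a\|Z-X_*\|$. Let $t$ be the power of two with $at/2<\|Z-X_*\|\le at$. Every projection $Y$ of $X_*-t\nabla f(X_*)$ satisfies

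$$\|Y-X_*\|^2+2t\langle\nabla f(X_*),Y-X_*\rangle\le\|Z-X_*\|^2-2at\|Z-X_*\|\le-a^2t^2/2.$$

Hence $\|Y-X_*\|\le2t\|\nabla f(X_*)\|$ and $f(Y)\le f(X_*)-a^2t/4+o(t)$, uniformly in $Y$. Fix such a $t\le1$ for which all these projections have $f(Y)<f(X_*)$. The projections of $Z_i-t\nabla f(Z_i)$ are bounded and accumulate only at such points $Y$. Since $E_{j_i}$ tries this $t$ for large $i$, Definition 2(b) holds.

*Rank-one maps.* Fix $X_*\in\mathcal M_{\le k}$. By regularity there are $\beta,\varepsilon>0$ such that, for $Y\in\mathcal K$ near $X_*$, the map $C_Y$ is onto, $\|C_Y^+\|\le\beta$, $2\beta\|h(Y)\|\le\varepsilon$, and

$$\|\mathrm Dh_Y(\Omega)-C_Y\|\le1/(2\beta)\quad\text{for }\|\Omega\|\le\varepsilon.$$

By the mean value inequality and induction, each step at least halves the residual and $\|\Omega^{(i)}\|\le2\beta\|h(Y)\|$. So $\rho$ is defined near $X_*$, and

$$\Omega(Y)=O(\|Y-X_*\|),\qquad\rho(Y)=Y+L_{X_*}\Omega(Y)+O(\|Y-X_*\|^2).\tag{3}$$

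If $Z_i\to X_*$ and $l_i\ge\operatorname{rank}X_*$, then $\|[Z_i]_{l_i}-Z_i\|\le\|X_*-Z_i\|$, so $[Z_i]_{l_i}\to X_*$. With (3), this gives Definition 2(a).

Now let $Z_i\to X_*$ with $g(Z_i)\to0$. We prove Definition 2(b) together with the implication

$$s(X_*)=0\ \Longrightarrow\ s(Z_i)\to0.\tag{4}$$

We have $C_{Z_i}^*\mu(Z_i)=L_{Z_i}^*\nabla f(Z_i)-L_{Z_i}^*G(Z_i)$, and the last term has norm at most $\|L_{Z_i}\|g(Z_i)\to0$. Since $C_{X_*}^*$ is injective, $\mu(Z_i)$ converges to some $\mu_*$ with $L_{X_*}^*(\nabla f(X_*)-\mathrm Dh(X_*)^*\mu_*)=0$. Therefore

$$\mu_*=\mu(X_*),\qquad G(Z_i)\to G_*:=G(X_*),\qquad P_{X_*}G_*=0.$$

Let $\Pi$ be the projection onto the convex cone $\mathcal K$. Every $\eta\in\mathrm T_X\mathcal M_{\le k}$ satisfies $\mathrm Dh(X)\eta=0$. It also satisfies $\eta-P_X\eta\in\mathcal K$, because $I-P_X$ annihilates $X$ and preserves $\mathcal K$. From $\langle\nabla f(X),\eta\rangle=\langle P_XG(X),\eta\rangle+\langle G(X),\eta-P_X\eta\rangle$ we obtain

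$$s(X)\le g(X)+\|\Pi(-G(X))\|.\tag{5}$$

If $\operatorname{rank}X_*=k$, then $s=g$ near $X_*$, so $s(Z_i)\to0=s(X_*)$. If $\Pi(-G_*)=0$, the same conclusion follows from (5).

In the remaining case, $\operatorname{rank}X_*<k$ and $\Pi(-G_*)\ne0$. Along a subsequence, $H(Z_i)$ tends to a nearest point $H_*$ to $-G_*$ in the cone of elements of $\mathcal K$ of rank at most one. Thus $H_*\ne0$ and $\langle G_*,H_*\rangle=-\|H_*\|^2$. The function $f-\langle\mu_*,h\rangle$ equals $f$ on $\mathcal M$, and its gradient $G_*$ at $X_*$ is orthogonal to the range of $L_{X_*}$. So (3) gives

$$f(\rho(Y))=f(X_*)+\langle G_*,Y-X_*\rangle+o(\|Y-X_*\|).\tag{6}$$

The quotients $(\rho(X_*+tH_*)-X_*)/t$ are bounded as $t\downarrow0$. By (6), any of their accumulation points is a tangent vector $\eta$ with $\langle\nabla f(X_*),\eta\rangle=-\|H_*\|^2$. Hence $s(X_*)>0$, which completes the proof of (4).

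Finally, take an open ball around $X_*$ on which $\rho$ is defined and the remainder in (6) is at most $\frac12\|H_*\|\|Y-X_*\|$. Fix a power of two $t\le1$ with $X_*+tH_*$ in this ball. Along the subsequence, $[Z_i]_{k-1}+tH(Z_i)\to X_*+tH_*$. Therefore $\liminf f(E_{j_i}(Z_i))\le f(X_*)-t\|H_*\|^2/2$. ∎

### 3.2 Proof of Theorem 1

**Lemma 1** *(a) The ceiling $c$ never increases, and $f(X)<c$ at each visit to Step 1. If a jump occurs at index $j$, then*

$$f(X_j)-f(X_{j'})>\kappa\tau_j\quad\text{for all outer iterates } X_{j'} \text{ with } j'>j.\tag{7}$$

*(b) If $J<\infty$, there are at most $J+k(J+1)$ restarts, and the final run stays in a compact subset of one $\mathcal M_r$.*

*(c) There are infinitely many outer iterates, and $\tau_j\to0$.*

*Proof.* (a) Every run starts strictly below the ceiling, and stays there by Definition 1. A jump replaces $c>f(X_j)$ by a number in $(f(Y_j),f(X_j)-\kappa\tau_j]$. This part does not use boundedness.

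(b) At most $k$ reductions can occur without a jump between them, which gives the count. Let $\{Z_i\}\subset\mathcal M_r$ be the final run. The case $r=0$ is trivial. Suppose that the test $\sigma_r(Z_i)\le\delta$ holds infinitely often. Then $\delta\to0$, so a subsequence of the points passing the test converges to some $X_*\in\mathcal M_{\le r-1}$. Along it, $f(Q(Z_i))\to f(X_*)\le f(Z_0)<c$. A further reduction then occurs, a contradiction. So $\delta$ is eventually constant and $\inf_i\sigma_r(Z_i)>0$. Boundedness and (i) give the claim.

(c) With finitely many outer iterates, $J$ would be finite. Then (b) and Definition 1 would produce another outer iterate, a contradiction. If $\tau_j\not\to0$, all late indices are jumps with the same tolerance. By (7), $f(X_j)\to-\infty$, which contradicts boundedness. ∎

A jump lowers $c$ by more than $\frac12(f(X_j)-f(Y_j))$, and $c$ is bounded below. So these differences are summable over the jumps. At all other indices they are less than $2\kappa\tau_j$. Hence

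$$\limsup_{j\to\infty}\,\big(f(X_j)-f(Y_j)\big)\le0.$$

Since $g(X_j)\le\tau_j\to0$, Definition 2(b) excludes accumulation points with $s>0$. If $\mathcal M$ is regular, (4) shows that $s\to0$ along every convergent subsequence of the bounded sequence $\{X_j\}$. Thus $s(X_j)\to0$. ∎

### 3.3 Proof of Theorem 2

For jump indices $j_1<\dots<j_p$, put $t_i=f(X_{j_i})$ and $\theta_i=\tau_{j_i}$. By (7),

$$\theta_1\ge\dots\ge\theta_p>0,\qquad g(X_{j_i})\le\theta_i,\qquad t_i-t_{i+1}>\kappa\theta_i.\tag{8}$$

We bound the length $p$ of any such chain. The tool is a curve that nearly minimizes the gradient norm on each level set. Kurdyka [19] and D'Acunto and Kurdyka [20] used such curves to bound the length of gradient trajectories; see also Yomdin's estimates of near-critical values [21]. Here, apart from boundedly many exceptions, each link of the chain uses up a piece of the curve of length proportional to $\kappa$, however small $\theta_i$ is.

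*Proof of (a).* We use two standard facts [17]. A definable family of nonempty sets has a definable selection. The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone (possibly constant); the number of pieces is bounded in definable families.

Fix $r$, let $S=\mathcal M_r\cap\mathcal B$, and consider a chain (8) whose points all have rank $r$. The function $g$ is definable on $S$, since it is the limit superior of $|f(Y)-f(X)|/\|Y-X\|$ as $Y\to X$ in $S$, and zero at isolated points. For $t\in f(S)$, put

$$\phi(t)=\inf\{g(X)\mid X\in S,\ f(X)=t\}.$$

Select $\gamma(t)\in S$ with $f(\gamma(t))=t$ and $g(\gamma(t))<\phi(t)+\theta_p$, definably in $t$, in $\theta_p$ and in the parameters of the family. Split $f(S)$ into at most $N_0$ points and open intervals on which $\phi$ and all entries of $\gamma$ are $C^1$ and monotone. The number $N_0$ depends only on the family and can be taken the same for all $r$. Because its entries are monotone, $\gamma$ has length at most $4R\sqrt{mn}$ on each interval.

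Suppose that $t_{i+1}$ and $t_i$ lie in the same interval. Monotonicity gives $\phi\le\theta_i$ between them, so $g\circ\gamma\le2\theta_i$ there. Differentiating $f(\gamma(t))=t$ gives $1\le2\theta_i\|\gamma'(t)\|$. By (8),

$$\int_{t_{i+1}}^{t_i}\|\gamma'(t)\|\,dt\ge\frac{t_i-t_{i+1}}{2\theta_i}>\frac\kappa2.$$

Each piece therefore contains at most $1+8\sqrt{mn}\,R/\kappa$ of the $t_i$. Summing over pieces and ranks gives $J\le(k+1)N_0(1+8\sqrt{mn}\,R/\kappa)$.

*Proof of (b).* Take any chain (8), now with arbitrary ranks. We first transfer it to a sphere.

For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, let $\pi(U,V)=UV^T/R$ if $\mathcal K=\mathbb R^{m\times n}$, and $\pi(U,V)=(UU^T-VV^T)/R$ otherwise. A singular value or eigenvalue decomposition gives $X_{j_i}=\pi(U_i,V_i)$, where the factors have spectral norm at most $R$ and their columns lie in the column and row space of $X_{j_i}$, respectively. Consequently $\mathrm D\pi(U_i,V_i)$ has operator norm at most $3$, and its range lies in that of $P_{X_{j_i}}$.

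Choose $M>0$ with $\|\mu(X_{j_i})\|\le MR$ for all $i\le p$. For $z=(U,V,\lambda,w)\in\mathbb R^\nu$, with $\lambda\in\mathbb R^\ell$ and a dummy variable $w\in\mathbb R$, put

$$F(z)=f(\pi(U,V))-M\langle\lambda,h(\pi(U,V))\rangle.$$

This polynomial has degree at most $2d+1$. Choose $w_i$ so that $z_i=(U_i,V_i,\mu(X_{j_i})/M,w_i)$ lies on the sphere $\Sigma$ with center $0$ and radius $R'=2\sqrt kR$. Since $h(X_{j_i})=0$,

$$F(z_i)=t_i,\qquad\|\nabla F(z_i)\|=\|\mathrm D\pi(U_i,V_i)^*G(X_{j_i})\|\le3\theta_i.$$

Let $q=\|\nabla F\|^2$ and $q_v=q-\langle v,\cdot\rangle$. On the interval $F(\Sigma)$, now put $\phi(t)=\min\{\|\nabla F(z)\|\mid z\in\Sigma,\ F(z)=t\}$. By Sard's theorem, there are arbitrarily small $v\in\mathbb R^\nu$ that are regular values of both

$$\Psi_0(z,\alpha)=\nabla q(z)-\alpha z\quad\text{and}\quad\Psi_1(z,\alpha,\beta)=\nabla q(z)-\alpha z-\beta\nabla F(z),$$

defined on $\Sigma\times\mathbb R$ and $\Sigma\times\mathbb R^2$. Their components have degree at most $4d$.

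Bézout's inequality states that a square polynomial system has at most as many nondegenerate solutions as the product of its degrees [22]. With $B=2(4d)^\nu$, it has two consequences. First, $\Psi_0^{-1}(v)$ has at most $B$ points. Second, each coordinate of $z$ takes each of its regular values at most $B$ times on the smooth curve $\Gamma=\Psi_1^{-1}(v)$. Integrating over these values and summing over the coordinates gives

$$\int_\Gamma\|dz\|\le2\nu R'B.\tag{9}$$

Call $i<p$ *exceptional* if $\phi(u_i)>3\theta_i$ for some $u_i\in(t_{i+1},t_i)$. Let $i<i'$ be consecutive exceptional indices. Then

$$u_{i'}<F(z_{i'})<u_i,\qquad q(z_{i'})\le9\theta_{i'}^2<\min\{\phi(u_i)^2,\phi(u_{i'})^2\}.$$

For small $v$, the minimum of $q_v$ on $\{z\in\Sigma\mid u_{i'}\le F(z)\le u_i\}$ is thus attained where both inequalities are strict. It yields a point of $\Psi_0^{-1}(v)$, and different pairs yield different points. So at most $B+1$ indices are exceptional.

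Let $i<p$ be nonexceptional. Almost every $t\in(t_{i+1},t_i)$ is a regular value of $F|_\Sigma$. For such $t$, a minimizer $z$ of $q_v$ on $\Sigma\cap\{F=t\}$, with its Lagrange multipliers, is a point of $\Gamma$. It satisfies $q(z)\le9\theta_i^2+2R'\|v\|<36\theta_i^2$, provided $v$ is small. Let $\Gamma_i$ be the open subset of $\Gamma$ on which $t_{i+1}<F<t_i$ and $\|\nabla F\|<6\theta_i$. Then $F(\Gamma_i)$ has full measure in $(t_{i+1},t_i)$, and so

$$\kappa\theta_i<t_i-t_{i+1}\le\int_{\Gamma_i}|dF|\le6\theta_i\int_{\Gamma_i}\|dz\|.$$

The sets $\Gamma_i$ are disjoint. By (9), there are at most $12\nu R'B/\kappa$ nonexceptional indices. Altogether $p-1\le B+1+24\nu\sqrt k\,BR/\kappa$, which proves (b).

*Proof of (c).* Combine (a), Lemma 1(b) and Theorem 1.

*Proof of (d).* Given (c), this is the argument of [18]. Let $X_*\in\mathcal M_r$ be an accumulation point of $\{X_j\}$. Then $e_i=f(Z_i)-f(X_*)$ decreases to $0$. If some $e_i$ vanishes, the run is eventually constant by (2), so assume $e_i>0$ for all $i$.

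We apply the Kurdyka–Łojasiewicz inequality for lower semicontinuous definable functions [19, 23] to $f$ on a compact ball of $\mathcal M_r$ around $X_*$, extended by $+\infty$. It provides $\varepsilon>0$ and a continuous, concave, increasing $\psi$ on $[0,\varepsilon)$, of class $C^1$ on $(0,\varepsilon)$ and with $\psi(0)=0$, such that

$$\psi'(e_i)\,g(Z_i)\ge1\quad\text{whenever }\|Z_i-X_*\|<\varepsilon\text{ and }e_i<\varepsilon.$$

For these $i$, concavity and (2) give $a\|Z_{i+1}-Z_i\|\le\psi(e_i)-\psi(e_{i+1})$. Choose $i_0$ with $e_{i_0}<\varepsilon$ and $\|Z_{i_0}-X_*\|+\psi(e_{i_0})/a<\varepsilon$. By induction, the estimate holds for all $i\ge i_0$. So the run has finite length, and its limit is $X_*$. ∎

### 3.4 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Let $\Lambda=f-\langle\mu_*,h\rangle$ be the Lagrangian with $\nabla\Lambda(X_*)=0$. Its Hessian at $X_*$ is positive definite on $\ker\mathrm Dh(X_*)$. For $X\in\mathcal M_r$ near $X_*$, with any $r\le k$, put $\Delta=X-X_*$. Both $\mathrm Dh(X_*)\Delta$ and $\mathrm Dh(X)\Delta$ are $O(\|\Delta\|^2)$. Hence, for some $a,b>0$,

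$$\langle\nabla\Lambda(X),\Delta\rangle\ge2a\|\Delta\|^2,\qquad|f(X)-f(X_*)|\le b\|\Delta\|^2.$$

The identity $X_*=X_*X_*^+X_*$ gives

$$\Delta-P_X\Delta=-(I-XX^+)\Delta X_*^+\Delta(I-X^+X)=O(\|\Delta\|^2).$$

So $\xi=P_X\Delta-L_XC_X^+\mathrm Dh(X)P_X\Delta$ lies in $\mathrm T_X\mathcal M_r$ and equals $\Delta+O(\|\Delta\|^2)$. From $g(X)\|\xi\|\ge\langle\nabla\Lambda(X),\xi\rangle$ we get $g(X)\ge a\|\Delta\|$ on a small neighborhood $\mathcal U$.

For large $j$, it follows that $\|X_j-X_*\|\le\tau_j/a$ and $f(X_j)-f(X_{j+1})\le2b\tau_j^2/a^2<\kappa\tau_j$. By (7), there are no late jumps. The compact set of Lemma 1(b) contains $\lim X_j=X_*$, so the final rank is $\operatorname{rank}X_*$. ∎

*Proof of Proposition 2.* Let $k=2$ and $\mathcal M=\left\{\left(\begin{smallmatrix}1&x\\0&y\end{smallmatrix}\right)\right\}$, which is regular. Let $f=(x^2+y^2)^d$, where the integer $d$ satisfies $2d/(2d-1)<\omega$. The only B-stationary point is $x=y=0$, of rank one. Take $Q(x,y)=(x,0)$ for $y\ne0$, and $E_j(x,y)=(x/2,x/2)$. Let the solver multiply $(x,y)$ by $(3/4)^{1/(2d-1)}$. Definitions 1 and 2 hold. Start with $x>0$; then $x$ stays positive and the iterates are bounded.

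Suppose that the rank is eventually one. Then jumps cease, because they produce rank two. Each pass through Steps 1–3 multiplies $g=2dx^{2d-1}$ by $3/4$, while each outer iterate halves the tolerance. So infinitely many passes produce an outer iterate, and infinitely many do not. An outer iterate that directly follows a pass without one has $g(X_j)>\frac34\tau_j$. For these $j$, the decrease $f(X_j)-f(Y_j)=(1-2^{-d})x^{2d}$ is at least a positive constant times $\tau_j^{2d/(2d-1)}$. It eventually exceeds $2\kappa\tau_j^\omega$ and forces a jump, a contradiction. ∎

## 4 Application

Consider the test problem of [1], in which $\mathcal M=\mathbb R^{m\times n}$ and

$$f(X)=\operatorname{vec}(A-X)^TW\operatorname{vec}(A-X),\qquad W\succ0.$$

Here $\rho$ is the identity, so a reduction drops one singular value and an escape step needs one dominant singular triplet of $\nabla f$. We may take $R=\|A\|+(c_0/\lambda_{\min}(W))^{1/2}$. With $\kappa=R$, Theorem 2(b) gives

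$$J\le2+2\cdot8^\nu(1+24\nu\sqrt k),\qquad\nu=(m+n)k+1.$$

The number of rank changes over the entire infinite computation is thus bounded in terms of $m$, $n$ and $k$ alone, for all $A$, all $W$ and all starting points. The bound is exponential, and it counts restarts rather than solver iterations. The tolerance falls to $\epsilon<\tau_0$ after at most $J+\lceil\log_2(\tau_0/\epsilon)\rceil$ evaluations of an escape map.

For comparison, let $m=n=3$, $k=2$ and $A=\operatorname{diag}(1,0,0)$. With $u=X_{11}-1$ and $v=X_{22}$, take

$$f(X)=\tfrac14(u+v)^2+\tfrac94(u-v)^2+\tfrac12\sum_{(a,b)\ne(1,1),(2,2)}X_{ab}^2.$$

Run PGD, P²GD, P²GDR or RFDR from $\operatorname{diag}(2,1,0)$, with initial step size $\alpha\le1/27$, Armijo constant at most $1/2$ and rank-reduction threshold below $1$. At $\operatorname{diag}(1+e,e,0)$, $e>0$, and at its rank-one truncation, the negative gradient ray is feasible. The step $\alpha$ is accepted because $\nabla f$ is $9$-Lipschitz. The direct step has cost $(1-\alpha)^2e^2$, whereas the step from the truncation has cost at least $\frac94(1-9\alpha)^2e^2\ge e^2$. All four methods therefore generate

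$$\operatorname{diag}\big(1+(1-\alpha)^i,\ (1-\alpha)^i,\ 0\big),\qquad i=0,1,\dots$$

Every iterate has rank two, while the limit has rank one. By Theorem 2(c), this cannot happen to Alg. 1 on any instance.

## References

[1] G. Zhou, W. Huang, K. A. Gallivan, P. Van Dooren, and P.-A. Absil. Rank-constrained optimization: A Riemannian manifold approach. In *Proceedings of ESANN 2015*, Bruges, 2015.

[2] G. Zhou, W. Huang, K. A. Gallivan, P. Van Dooren, and P.-A. Absil. A Riemannian rank-adaptive method for low-rank optimization. *Neurocomputing*, 192:72–80, 2016.

[3] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[4] R. Schneider and A. Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM Journal on Optimization*, 25(1):622–646, 2015.

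[5] E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. *Mathematical Programming*, 199:831–864, 2023.

[6] G. Olikier, K. A. Gallivan, and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962.

[7] G. Olikier, K. A. Gallivan, and P.-A. Absil. First-order optimization on stratified sets. arXiv:2303.16040.

[8] G. Olikier and P.-A. Absil. An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration. arXiv:2208.12051.

[9] G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

[10] K. Yang and L. Lai. Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487.

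[11] Y. Yang, B. Gao, and Y.-x. Yuan. A space-decoupling framework for optimization on bounded-rank matrices with orthogonally invariant constraints. arXiv:2501.13830.

[12] J. Wang, N. Xiao, and X. Liu. Exact smooth penalty method for bounded-rank optimization problem coupled with equality constraints. arXiv:2612.16257.

[13] Q. Rebjock and N. Boumal. Optimization over bounded-rank matrices through a desingularization enables joint global and local guarantees. arXiv:2406.14211.

[14] C.-p. Lee, L. Liang, T. Tang, and K.-C. Toh. Accelerating nuclear-norm regularized low-rank matrix optimization through Burer–Monteiro decomposition. arXiv:2204.14067.

[15] H. Qi, H. Wang, and L. Zhang. Rank-adaptive and linearly convergent Frank–Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522.

[16] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9(1):14–32, 1998.

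[17] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[18] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[19] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

[20] D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 38(6):951–965, 2006.

[21] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

[22] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[23] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality. *Mathematics of Operations Research*, 35(2):438–457, 2010.
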